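# TIGHT VC DIMENSIONS AT EVERY DEPTH FOR NEURAL NETWORKS WITH BOUNDED-RANK WEIGHT MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The weight matrices of trained deep neural networks (DNNs) are often close to low rank, which raises the question of how much rank limits capacity. In existing VC dimension bounds, low rank only reduces the number of parameters. We show that it also reduces the bound on what each parameter can contribute. For any fixed piecewise polynomial activation, networks of width $n$ whose ranks sum to $R$ have VC dimension $\mathcal O(nR^2\log n)$. Rank-one networks attain this bound unless the activation is essentially a polynomial or a step function. Hence, at any fixed rank, the VC dimension is $\Theta(nL^2\log n)$, however large the depth $L$ is. The best earlier upper bound was $\mathcal O(nL^2\min\{n,L+\log n\})$. For ReLU networks of any rank $r\le n$, including full rank, we obtain the exact order $\Theta(nrL^2\log n)$ once at most $r$ evenly spaced layers are required to have rank one. We also determine the order of the VC dimension of bounded-rank recurrent networks.

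## 1 INTRODUCTION

DNNs often predict well on unseen data although they have very many parameters. One proposed explanation is that training favors weight matrices of approximately low rank (Galanti et al., 2022). To assess it, one needs to know the capacity of low-rank networks. The VC dimension is the basic measure of capacity, since it determines the sample complexity of distribution-free classification.

The VC dimension of networks with $W$ parameters, $U$ units and $L$ layers has a long history. Baum & Haussler (1989) bounded it by $\mathcal O(W\log W)$ for threshold units. For piecewise polynomial activations, Goldberg & Jerrum (1995) obtained $\mathcal O(W^2)$, and Bartlett et al. (1998) obtained $\mathcal O(WL\log W+WL^2)$. For recurrent networks with such activations and input length $T$, Koiran & Sontag (1998) placed it between $WT$ and $W^2T$. Later, Bartlett et al. (2019) proved the upper bound $\mathcal O(WU)$, the upper bound $\mathcal O(WL\log W)$ for piecewise linear activations, and the lower bound $\Omega(WL\log(W/L))$. They left two gaps: the term $WL^2$ for curved activations, and the difference between $\log W$ and $\log(W/L)$ for very deep ReLU networks.

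The bounded-rank problem was posed in *VC Dimensions for Deep Neural Networks with Bounded-Rank Weight Matrices* (Anonymous). For width $n$, rank $r$ and activation degree $d$, that paper gives the upper bound $\mathcal O(nrL^2(\log(nL)+L\log d))$ and the lower bound $\Omega(nr)$. Its upper bound is the general one with $W\approx nrL$, so it inherits both gaps. Pinto et al. (2024) and Ledent et al. (2025) give rank-dependent generalization bounds that also involve norms of the weights, and so do not bound the VC dimension.

**Our Contributions.** We close both gaps for networks of bounded rank.

- We prove an upper bound in which a layer is charged for its rank instead of its number of units (Theorem 1). For layered networks it implies the $\mathcal O(WL\log W+WL^2)$, $\mathcal O(WL\log W)$ and $\mathcal O(WU)$ bounds.
- We give a matching construction. At fixed rank, the VC dimension is $\Theta(nL^2\log n)$ for every nondegenerate piecewise polynomial activation (Theorem 6). For recurrent networks it is $\Theta(nT\log n)$ (Theorem 7).
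- We show that occasional rank-one layers give the exact order $\Theta(nrL^2\log n)$ for every $r\le n$. For ReLU, $r$ such layers suffice, whatever the depth (Theorems 3 and 6).

The upper bounds rest on one idea. Goldberg & Jerrum (1995) enumerate all branches of a computation. For fixed weights, a rank-$r$ layer can reach only $\mathcal O(n^r)$ activation patterns, a fact that Pals et al. (2024) used to find fixed points. However, the reachable patterns change with the weights. We therefore first partition the parameter space, independently of the sample, so that they stay constant on each part. The number of parts is bounded as Goodman & Pollack (1986) bounded the number of order types. We then enumerate only the reachable branches.

Section 2 fixes notation. Section 3 contains the upper bounds, Section 4 their consequence for generalization, and Section 5 the lower bounds and exact orders. Section 6 states what remains open. Most proofs are in the Appendix.

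## 2 PRELIMINARY

Logarithms have base 2. The function $\operatorname{sign}$ takes values in $\{-,0,+\}$. Implied constants depend only on the activation unless stated otherwise.

**Definition 1** (VC Dimension). *A class $\mathcal F$ of binary classifiers shatters a finite set if it realizes every labeling of that set. $VCD(\mathcal F)$ is the largest size of a shattered set.*

**Definition 2** (Activations). *The activation $\psi:\mathbb R\to\mathbb R$ has breakpoints $t_1<\dots<t_p$, with $p\ge1$. On each of the $p+1$ remaining open intervals it equals a polynomial of degree at most $d$, called a piece, where $d\geq1$. Its values at the breakpoints are arbitrary. We call $\psi$ **nondegenerate** if its pieces are not all the same polynomial and not all constant. We say that $\psi$ **has a bend** if two adjacent pieces differ by a nonconstant polynomial.*

An activation with a bend is nondegenerate. Every continuous $\psi$ that is not a polynomial has a bend. Examples are ReLU, its powers, hard tanh and hard swish.

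**Definition 3** (Bounded-Rank Fully Connected Neural Networks, BRFCNNs). *An architecture consists of a depth $L\ge2$, widths $k_0,\dots,k_L$ with $k_L=1$, and ranks $1\le r_l\le\min(k_{l-1},k_l)$. On input $h_0=x\in\mathbb R^{k_0}$, a network computes*
$$g_l=M_lh_{l-1}+b_l\quad(1\le l\le L),\qquad h_l=\psi(g_l)\quad(1\le l<L),$$
*where $\operatorname{rank}M_l\le r_l$. It outputs $1$ if $g_L>0$ and $0$ otherwise.*

*For $n\ge2$ and $1\le r\le n$, let $\mathcal F(n,r,L)$ be the class with any fixed $k_0\le n$, all hidden widths equal to $n$, and all ranks at most $r$. Let $\mathcal F_s(n,r,L)$ be its subclass with $\operatorname{rank}M_l\le1$ whenever $l\equiv1\pmod s$.*

We write $M_l=A_lB_l$, where $A_l$ has $r_l$ columns. The entries of all $A_l,B_l,b_l$ form an unconstrained vector $\theta\in\mathbb R^W$. We set
$$W=\sum_{l=1}^L\big(r_l(k_{l-1}+k_l)+k_l\big),\qquad U=\sum_{l=1}^Lk_l,\qquad D=2Ld^{L-1}.$$

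**Definition 4** (Tests, Patterns and Lists). *The **tests** of a hidden layer $l$ are the $pk_l$ numbers $g_{l,i}-t_a$. The only test of layer $L$ is $g_L$. The **pattern** of a layer is the vector of signs of its tests. The **list** $\mathcal L_l(\theta)$ of a hidden layer is the set of patterns obtained from $g_l=A_lz+b_l$ as $z$ ranges over $\mathbb R^{r_l}$.*

**Remark 1.** A network has at most $pU$ tests. On every input, the pattern of hidden layer $l$ belongs to $\mathcal L_l(\theta)$.

## 3 UPPER BOUNDS OF VC DIMENSIONS FOR BRFCNNS

Section 3.1 recalls two counting results. Section 3.2 shows that lists are short and that few polynomials determine them. Section 3.3 bounds degrees. Section 3.4 combines these facts, and Section 3.5 compares the result with earlier bounds.

### 3.1 PRELIMINARY RESULTS ON SIGN VECTORS

**Lemma 1** (Warren, 1968; Bartlett et al., 2019). *If $N\ge W$ and $\Delta\ge1$, then at most $N$ polynomials of degree at most $\Delta$ on $\mathbb R^W$ take at most $(8eN\Delta/W)^W$ sign vectors. For any $N\ge1$, they take at most $(8eN\Delta)^W$ sign vectors.*

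The cited bound is $2(2eN\Delta/W)^W$ for two-valued signs. Applying it to the polynomials and their negatives gives the first statement. Replacing $N$ by $NW$ gives the second.

The next lemma is needed only for Theorem 3.

**Lemma 2.** *Let $P_1,\dots,P_N$ be polynomials of degree at most $\Delta\ge1$ in $(\theta,z)\in\mathbb R^W\times\mathbb R$. As $\theta$ varies, the set $\{(\operatorname{sign}P_i(\theta,z))_{i\le N}:z\in\mathbb R\}$ takes at most $(2N\Delta)^{\mathcal O(W)}$ values. (See Appendix A.1.)*

### 3.2 PATTERN COUNTING

For a hidden layer $l$, put
$$\lambda_l=r_l\log\frac{2epk_l}{r_l}.$$
This quantity increases with $r_l$ on $[1,k_l]$.

**Lemma 3.** *For every $\theta$, we have $|\mathcal L_l(\theta)|\le2^{\lambda_l}$. (See Appendix A.2.)*

**Lemma 4.** *There are at most $2^{2\lambda_l}$ polynomials in $\theta$, each of degree at most $2^{\lambda_l}$, whose signs determine $\mathcal L_l(\theta)$. (See Appendix A.3.)*

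### 3.3 DEGREE COUNTING

A pattern places the input of each unit in an open interval or at a breakpoint $t_a$. It therefore assigns a polynomial to the unit: the corresponding piece, or the constant $\psi(t_a)$. Given patterns $\pi_1,\dots,\pi_{l-1}$, replace the activations in the first $l-1$ layers by these polynomials. We call the resulting tests of layer $l$ its **formal tests**.

**Lemma 5.** *For a fixed input and fixed $\pi_1,\dots,\pi_{l-1}$, the formal tests of layer $l$ are polynomials in $\theta$ of degree at most $2ld^{l-1}\le D$. They equal the true tests whenever the true patterns of the earlier layers are $\pi_1,\dots,\pi_{l-1}$.*

*Proof.* The degrees satisfy $\Delta_1\le2$ and $\Delta_l\le d\Delta_{l-1}+2$. Both claims follow by induction on $l$. $\square$

### 3.4 MAIN UPPER BOUNDS

**Theorem 1.** *Let $\mathcal F$ be the class of BRFCNNs with any given architecture, and let $\Gamma=\log(pUD)$. Then*
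$$VCD(\mathcal F)\le 8W\Big(\Gamma+\sum_{l=1}^{L-1}\min\{\lambda_l,\Gamma\}\Big).$$

*Proof.* Let $I$ be the set of hidden layers with $\lambda_l\le\Gamma$, and let $J=\{1,\dots,L\}\setminus I$. Note that $L\in J$. With $\Lambda=\sum_{l\in I}\lambda_l$, the claimed bound is $8W(\Lambda+|J|\Gamma)$. Suppose that $x_1,\dots,x_m$ are shattered. We may assume $y:=m/W\ge1$.

*Step 1: fixing the lists.* Take the polynomials of Lemma 4 for all $l\in I$. There are at most $\sum_{l\in I}2^{2\lambda_l}\le2^{2\Lambda}$ of them, and their degrees are at most $2^\Lambda$. By Lemma 1, their signs partition $\mathbb R^W$ into at most
$$(8e\,2^{3\Lambda})^W\tag{1}$$
parts. On each part, the list of every layer in $I$ is constant.

*Step 2: fixing the patterns on the sample.* We refine the partition once for each $j\in J$, in increasing order. After the refinement for $j$, the patterns of every $x_i$ in layers $1,\dots,j$ will be constant on each part.

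Let $j'$ be the previous element of $J$, or $0$ if there is none. Put $\Lambda_j=\sum_{j'<l<j}\lambda_l$, and fix a part $S$ of the current partition. A *candidate* for $x_i$ is a sequence $\pi_1,\dots,\pi_{j-1}$ such that:

- for $l\le j'$, $\pi_l$ is the constant pattern of $x_i$ on $S$;
- for $j'<l<j$, $\pi_l$ belongs to the constant list of layer $l$ on $S$.

By Lemma 3, each $x_i$ has at most $2^{\Lambda_j}$ candidates. Collect the formal tests of layers $j'+1,\dots,j$ for all sample points and all their candidates. These are at most $m2^{\Lambda_j}pU$ polynomials of degree at most $D$. By Lemma 1, their signs split $S$ into at most
$$(8e\,y\,2^{\Lambda_j+\Gamma})^W\tag{2}$$
new parts.

Let $\theta,\theta'$ lie in the same new part, and let $j'<l\le j$. Suppose that they give $x_i$ the same patterns in all layers before $l$. By Remark 1, these patterns are the beginning of a candidate. By Lemma 5, the true tests of layer $l$ at $\theta$ and at $\theta'$ are values of the same collected polynomials, so their signs agree. Induction on $l$ shows that the patterns are constant through layer $j$.

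*Step 3: counting.* After the refinement for $j=L$, all outputs on the sample are constant on each part. There are thus at least $2^m$ parts. Multiply (1) by the factors (2) and take logarithms. Since $\sum_j\Lambda_j=\Lambda$ and $\log(8e)<5$,
$$y\le5+4\Lambda+|J|(5+\Gamma+\log y).$$
The inequality $\log u\le u$ gives $|J|\log y\le y/4+|J|\log(4|J|)$. Also $\Gamma\ge3$ and $\log|J|\le\Gamma$. Therefore
$$\tfrac34y\le4\Lambda+12|J|+2|J|\Gamma\le4\Lambda+6|J|\Gamma,$$
and $y\le8(\Lambda+|J|\Gamma)$. $\square$

**Theorem 2.** *If all widths are at most $n\ge2$ and $\sum_lr_l\le R$, then*
$$VCD(\mathcal F)=\mathcal O(nR^2\log n).$$
*Moreover,*
$$VCD(\mathcal F(n,r,L))=\mathcal O\Big(nrL^2\min\Big\{r\log\frac{2n}{r},\ \log(nL)+L\log d\Big\}\Big).$$

*Proof.* We have $\Gamma=\mathcal O(\log(nL)+L\log d)$, which is $\mathcal O(L\log n)$. For the first bound, apply Theorem 1 with $W\le3nR$, $L\le R$ and $\sum_l\lambda_l\le R\log(2epn)$. For the second, use $W\le3nrL$, $\lambda_l=\mathcal O(r\log(2n/r))$ and $\log n=\mathcal O(r\log(2n/r))$. $\square$

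The next theorem needs only some of the layers to have small rank.

**Theorem 3.** *Let $s\ge1$, $\lambda=r\log(2epn/r)$ and $\kappa=\log(3pnd^s)$. Then*
$$VCD(\mathcal F_s(n,r,L))=\mathcal O\Big(nrL\big(L\kappa+\min\{s\lambda,\ s^2\kappa\}\big)\Big).$$
*(See Appendix A.4.)*

### 3.5 COMPARISON WITH EARLIER UPPER BOUNDS

Replacing every minimum in Theorem 1 by $\Gamma$ gives $\mathcal O(WL\log U+WL^2\log d)$. Replacing it by $\lambda_l\le k_l\log(2ep)$ gives $\mathcal O(WU)$. These are the bounds of Bartlett et al. (1998; 2019). At fixed rank, the orders compare as follows.

| Activation | Best of the earlier bounds | Theorem 2 |
|---|---|---|
| piecewise linear | $nL^2\min\{n,\log(nL)\}$ | $nL^2\log n$ |
| degree $d\ge2$ | $nL^2\min\{n,L+\log n\}$ | $nL^2\log n$ |

For example, for squared ReLU with $L=n$, the bound falls from $n^4$ to $n^3\log n$.

Theorem 1 also allows exceptional layers. If the widths are at most $n$ and all but a bounded number of layers have bounded rank, it gives $\mathcal O(WL\log n)$, because each exceptional layer adds at most $\Gamma$ to the sum.

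## 4 GENERALIZATION ERRORS FOR BRFCNNS

Let $\operatorname{err}(f)$ be the probability that $f$ misclassifies a random example, and let $\widehat{\operatorname{err}}(f)$ be its error rate on $m$ independent examples. For a class of VC dimension $V$, with probability at least $1-\delta$, these differ by $\mathcal O(\sqrt{(V+\log(1/\delta))/m})$ uniformly over the class (Anthony & Bartlett, 1999, Chapter 4). This gives a bound in which the ranks may be read off after training.

**Theorem 4.** *Fix $n\ge2$ and $L$. With probability at least $1-\delta$, every network $f$ in $\mathcal F(n,n,L)$ satisfies*
$$|\operatorname{err}(f)-\widehat{\operatorname{err}}(f)|=\mathcal O\left(\sqrt{\frac{nR(f)^2\log n+\log(1/\delta)}{m}}\right),\qquad R(f)=\sum_{l=1}^L\max\{1,\operatorname{rank}M_l\}.$$

*Proof.* Apply Theorem 2 and the uniform bound to each of the at most $n^L$ rank sequences, with $\delta n^{-L}$ in place of $\delta$. The extra term $L\log n$ is absorbed because $L\le R(f)$. $\square$

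## 5 LOWER BOUNDS OF VC DIMENSIONS FOR BRFCNNS

Our construction uses bit extraction (Bartlett et al., 1998; 2019), with the stored numbers spread over many layers as in Vardi et al. (2022). To make it work at rank one, we keep the stored data and the position of the requested bit in a single real number.

**Theorem 5.** *Let $n\ge16(d+1)^2$ and $L\ge4$.*

1. *If $\psi$ is nondegenerate, then $VCD(\mathcal F(n,1,L))=\Omega(nL^2\log n)$.*
2. *If $\psi$ has a bend, then $VCD(\mathcal F_2(n,r,L))=\Omega(nrL^2\log n)$ for all $1\le r\le n$.*

*(See Appendices A.5 and A.6.)*

Together with Section 3, this gives the exact orders.

**Theorem 6.** *Let $\psi$ be nondegenerate, $n\ge16(d+1)^2$ and $L\ge4$.*

1. *For each fixed $r\le n$, with constants depending on $r$ and $\psi$,*
$$VCD(\mathcal F(n,r,L))=\Theta(nL^2\log n).$$
2. *For $R\ge4$, the largest VC dimension of an architecture with widths at most $n$ and $\sum_lr_l\le R$ is $\Theta(nR^2\log n)$.*
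3. *Let $\psi$ have a bend, let $1\le r\le n$, and let $s\ge2$ be even. Suppose that either (a) $d=1$ and $s\le2\lceil L/(2r)\rceil$, or (b) $s\le\min\{\log n,\sqrt L\}$. Then, with constants independent of $r$ and $s$,*
$$VCD(\mathcal F_s(n,r,L))=\Theta(nrL^2\log n).$$

*Proof.* Parts 1 and 2 follow from Theorem 2 and the first part of Theorem 5, taking $L=R$ for the lower bound in part 2.

In part 3, the lower bound holds because $\mathcal F_2\subseteq\mathcal F_s$ for even $s$. In both cases $\kappa=\mathcal O(\log n)$. In case (b), $s^2\kappa\le L\kappa$. In case (a) with $r\le L$, we have $s\le3L/r$, so $s\lambda=\mathcal O(L\log n)$. Theorem 3 gives the upper bound in these situations. In case (a) with $r>L$, we have $L<n$, and Theorem 2 gives it. $\square$

**Remark 2.** For $s=2\lceil L/(2r)\rceil$, at most $r$ layers are required to have rank one. Taking $r=n$ shows that a dense ReLU network with $n$ evenly spaced rank-one layers has VC dimension $\Theta(WL\log(W/L))$. The other layers are unconstrained, and their number is arbitrary.

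**Remark 3.** At fixed rank, the optimal sample complexity of agnostic learning is $\Theta((nL^2\log n+\log(1/\delta))/\varepsilon^2)$ for small $\varepsilon,\delta$ (Anthony & Bartlett, 1999, Chapters 4 and 5). With a budget of $U\approx nL$ units, the VC dimension is $\Theta(U^2(\log n)/n)$. The advantage of depth over width, which Anonymous inferred from upper bounds, therefore holds for the VC dimension itself.

Finally, consider recurrent networks with $n$ units and inputs $x_1,\dots,x_T\in\mathbb R^k$:
$$h_0=0,\qquad h_t=\psi(Mh_{t-1}+Vx_t+b),\qquad\operatorname{rank}M\le r.$$
The output is $1$ when a trainable affine function of $h_T$ is positive.

**Theorem 7.** *For $r,k\ge1$ with $r+k\le n$, this class has VC dimension $\mathcal O(n(r+k)^2T\log n)$. If $\psi$ is nondegenerate, $n\ge16(d+1)^2$ and $T\ge2$, its VC dimension is $\Omega(nT\log n)$. For fixed $r$ and $k$, the order is thus $\Theta(nT\log n)$. (See Appendix A.7.)*

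## 6 CONCLUSION AND FUTURE WORK

Bounded rank limits the number of branches that a network can take, as well as its number of parameters. This determines the order of the VC dimension at every fixed rank, and the order is the same for all nondegenerate piecewise polynomial activations.

We have not settled the case in which the rank grows, the network is very deep, and no layer has rank one. There our bounds can differ by a factor of up to $r$. For $r=n$, this case contains the two questions of Bartlett et al. (2019) about unconstrained networks. Theorem 3 shows that a ReLU construction exceeding the order $nrL^2\log n$ would need stretches of much more than $L/r$ layers with no rank-one matrix.

## REFERENCES

Anonymous. VC dimensions for deep neural networks with bounded-rank weight matrices. Manuscript.

M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

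P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 20, 2019.

P. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

E. Baum and D. Haussler. What size net gives valid generalization? *Neural Computation*, 1, 1989.

A. Björner, M. Las Vergnas, B. Sturmfels, N. White, and G. Ziegler. *Oriented Matroids*, 2nd ed. Cambridge University Press, 1999.

T. Galanti, Z. Siegel, A. Gupte, and T. Poggio. SGD and weight decay provably induce a low-rank bias in neural networks. arXiv:2206.05794, 2022.

P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

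J. Goodman and R. Pollack. Upper bounds for configurations and polytopes in $\mathbb R^d$. *Discrete & Computational Geometry*, 1, 1986.

P. Koiran and E. Sontag. Vapnik–Chervonenkis dimension of recurrent neural networks. *Discrete Applied Mathematics*, 86, 1998.

A. Ledent, R. Alves, and Y. Lei. Generalization bounds for rank-sparse neural networks. arXiv:2510.21945, 2025.

M. Leshno, V. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, 1993.

M. Pals, A. E. Sağtekin, F. Pei, M. Gloeckler, and J. Macke. Inferring stochastic low-rank recurrent neural networks from neural data. *NeurIPS*, 2024.

A. Pinto, A. Rangamani, and T. Poggio. On generalization bounds for neural networks with low rank layers. arXiv:2411.13733, 2024.

M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

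G. Vardi, G. Yehudai, and O. Shamir. On the optimal memorization power of ReLU neural networks. *ICLR*, 2022.

H. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133, 1968.

## A APPENDIX

### A.1 PROOF OF LEMMA 2

We use two standard results from Basu et al. (2006).

The first is Collins' projection theorem (Chapter 5). From the coefficients and subresultant coefficients of the $P_i$ and their truncations in $z$, it forms $N'=\mathcal O(N^2\Delta^3)$ polynomials in $\theta$ of degree at most $\Delta'=\mathcal O(\Delta^2)$. Suppose these have constant signs on a connected semialgebraic set $S$. Then there are continuous functions $\xi_1<\dots<\xi_k$ on $S$, possibly with $k=0$, such that each $P_i$ has constant sign on each graph and on each of the bands into which the graphs cut $S\times\mathbb R$. The set in Lemma 2 is therefore constant on $S$.

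The second result (Chapter 7) says that the sign conditions of $N'$ polynomials of degree at most $\Delta'$ on $\mathbb R^W$ have at most $(\mathcal O(N'\Delta'))^W$ connected components in total. This is $(2N\Delta)^{\mathcal O(W)}$. $\square$

### A.2 PROOF OF LEMMA 3

Let $f(N,r)$ be the largest number of sign vectors of $N$ affine functions on $\mathbb R^r$. Then $f(0,r)=f(N,0)=1$. The points with a given sign vector form a convex set. A new nonconstant affine function splits such a set only if the set meets its zero hyperplane, and then into at most three parts. Hence
$$f(N,r)\le f(N-1,r)+2f(N-1,r-1).$$
By induction, $f(N,r)\le\sum_{i\le r}2^i\binom Ni$, which is at most $(2eN/r)^r$ for $N\ge r\ge1$. Take $N=pk_l$ and $r=r_l$. $\square$

### A.3 PROOF OF LEMMA 4

We first show that the signs of the minors of a nonzero real matrix $G$ determine which sign vectors occur in its column space. This is a basic fact about oriented matroids (Björner et al., 1999).

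The signs of the minors determine the rank $k$ and a set of $k$ independent columns. Delete the other columns. Call a nonzero vector of the column space *elementary* if it vanishes on a set $X$ of $k-1$ independent rows. The elementary vectors for a given $X$ are the nonzero multiples of $(\det G_{X,i})_i$, where $G_{X,i}$ consists of the rows $X$ followed by row $i$. So the signs of the minors determine the sign vectors of all elementary vectors.

Given a sign vector $\omega$, let $K_\omega$ consist of the vectors $v$ in the column space with $\operatorname{sign}v_i\in\{0,\omega_i\}$ for all $i$. This is a pointed polyhedral cone. It is generated by its extreme rays, which are spanned by elementary vectors. Therefore $\omega$ occurs if and only if every $i$ with $\omega_i\ne0$ lies in the support of an elementary vector in $K_\omega$. This condition depends only on the signs of the minors.

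Now put $N=pk_l$ and $r=r_l$. Let $G$ be the $(N+1)\times(r+1)$ matrix with rows $(A_{l,i},\,b_{l,i}-t_a)$ and last row $(0,\dots,0,1)$. Here $A_{l,i}$ is row $i$ of $A_l$. A pattern $\pi$ belongs to $\mathcal L_l(\theta)$ exactly when $(\pi,+)$ occurs in the column space of $G$. The minors of $G$ have degree at most $r+1\le2^{\lambda_l}$ in $\theta$. Since $N\ge r$, their number is at most
$$\binom{N+r+2}{r+1}\le\Big(\frac{e(N+r+2)}{r+1}\Big)^{r+1}\le\Big(\frac{2eN}{r}\Big)^{r+1}\le2^{2\lambda_l}.\qquad\square$$

### A.4 PROOF OF THEOREM 3

Take $r_l=1$ for $l\equiv1\pmod s$. These layers divide the hidden layers into blocks of length at most $s$. A block starting at layer $l$ depends on the earlier layers only through the scalar $z=B_lh_{l-1}$.

Regard $z$ as a free variable. Call a sequence of patterns for the first $i$ layers of a block *feasible* for $\theta$ if some $z\in\mathbb R$ produces it. As in Lemma 5, the formal tests in a block are polynomials in $(\theta,z)$ of total degree at most $\Delta=2sd^{s-1}$. Their degree in $z$ is at most $d^{s-1}$. By induction on the layers, a sequence is feasible exactly when its formal tests have the signs it prescribes at some $z$.

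For fixed $\theta$, the $pn$ formal tests of a layer take at most $2pnd^{s-1}+1\le2^\kappa$ sign vectors as $z$ varies. There are therefore at most $2^{\kappa i}$ feasible sequences of length $i$. This is the usual count along a line (Telgarsky, 2016).

We now partition $\mathbb R^W$ so that the feasible sequences of every block are constant on each part. There are two ways to do this.

*First method.* By Lemmas 1 and 4, a partition into at most $(8eL2^{3\lambda})^W$ parts makes all lists constant. On each part, a block has at most $2^{s\lambda}$ sequences drawn from these lists, and they include all feasible sequences. Apply Lemma 2 to the formal tests of these sequences in all blocks, using the same variable $z$ for every block. There are at most $pnL2^{s\lambda}$ such tests. Their set of joint sign vectors determines which sequences are feasible. The logarithm of the final number of parts is $\mathcal O(W(s\lambda+\kappa+\log L))$.

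*Second method.* Proceed in $s$ rounds. Before round $i$, the feasible sequences of length $i-1$ are constant on each part. Apply Lemma 2 to the formal tests of the $i$-th layer of each block, for all of these sequences. There are at most $pnL2^{\kappa s}$ such tests. Include the formal tests of the earlier layers of these sequences, which keeps the same bound. This makes the feasible sequences of length $i$ constant. The logarithm of the final number of parts is $\mathcal O(Ws(s\kappa+\log L))$. This is $\mathcal O(W(s^2\kappa+L))$, since $s\log L\le s^2+\log^2L$.

Use the better partition, and suppose that $m\ge W$ points are shattered. On each part, the patterns of any input form one of at most $2^{\kappa L}$ concatenations of feasible sequences. Collect the formal tests of Lemma 5 for all sample points and all concatenations. As in Step 2 of Theorem 1, their signs determine all outputs. By Lemma 1, each part yields at most $(8ey2^{\kappa L+\Gamma})^W$ labelings, where $y=m/W$. Since $\Gamma=\mathcal O(L\kappa)$,
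$$y\le\mathcal O\big(L\kappa+\min\{s\lambda,s^2\kappa\}\big)+\log y.$$
The theorem follows from $\log y\le y/4+2$ and $W\le3nrL$. $\square$

### A.5 EXACT SIMULATION OF SIMPLE GATES

Let $H(y)=\mathbf 1[y>0]$, $\sigma(y)=\max\{y,0\}$ and $c=(d+1)^2$. Extracting monomials from an activation by differences is a standard device (Leshno et al., 1993). For piecewise polynomials it is exact on finite sets.

**Lemma 6.** *Let $\psi$ be nondegenerate and let $S\subset\mathbb R$ be finite. On $S$, the identity function equals a constant plus a linear combination of at most $c$ functions $\psi(ay+b)$. If $0\notin S$, the same holds for $H$. If in addition $\psi$ has a bend, it holds for $\sigma$.*

*Proof.* For $0\le j\le d$, solve the Vandermonde system $\sum_{i=1}^{d+1}\mu_ii^k=\mathbf 1[k=j]$, $0\le k\le d$. For $\tau\in\mathbb R$ and $\eta>0$, put
$$G(y)=\eta^{-j}\sum_{i=1}^{d+1}\mu_i\,\psi(\tau+i\eta y).$$
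Take $\eta$ small enough for the formulas below to hold for $|y|\le\max_{u\in S}|u|+1$.

First let $j=1$, and let $\tau$ be a point other than a breakpoint with $\psi'(\tau)\ne0$. Then $G(y)=\psi'(\tau)y$, which gives the identity with $d+1$ units.

Next let $\tau$ be a breakpoint at which the adjacent pieces differ, and let $j$ be the degree of their difference. If $\psi$ has a bend, choose $\tau$ so that $j\ge1$. For $y\ne0$,
$$G(y)=y^j(\alpha+\beta H(y)),\qquad\beta\ne0.$$
Let $\partial G(y)=(G(y+\epsilon)-G(y-\epsilon))/(2\epsilon)$, where $0<d\epsilon<\min\{1,\min_{u\in S}|u|\}$. Applying $\partial$ at most $j$ times at a point of $S$ uses only arguments of the same sign. Hence, on $S$,
$$\partial^jG=j!\,(\alpha+\beta H),\qquad \partial^{j-1}G(y)=j!\,(\alpha y+\beta\sigma(y))\quad\text{if }j\ge1.$$
The second formula has no constant term because $\partial^{j-1}y^j$ is an odd polynomial. The first formula gives $H$ with $(j+1)(d+1)\le c$ units. The second, together with the identity, gives $\sigma$ with the same number. $\square$

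A **step with $N$ gates** is a map $z\mapsto v_0+\sum_{i=1}^Nv_i\phi_i(\ell_i(z))$ between Euclidean spaces, where each $\ell_i$ is an affine function and $\phi_i\in\{\mathrm{id},H,\sigma\}$.

Consider a composition of $L-1$ steps from $\mathbb R$ to $\mathbb R$, each with at most $n/c$ gates. Suppose that on a given finite set of inputs, no $H$ or $\sigma$ gate receives the value $0$. Lemma 6 replaces each step by one hidden layer of at most $n$ units, without changing any value on these inputs. A bend is needed only if $\sigma$ gates occur. Unused units get zero weights.

In the resulting network, $M_{l+1}$ factors through the output space of step $l$. Its rank is thus at most the dimension of that space. We place the inputs on the first coordinate axis of $\mathbb R^{k_0}$ and read only that coordinate, so $\operatorname{rank}M_1\le1$.

On a finite set, a right-continuous piecewise constant function of one variable with $k$ jumps needs $k$ gates of type $H$, even if it is vector valued. Moving each jump slightly to the left keeps their arguments nonzero.

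### A.6 PROOF OF THEOREM 5

Put
$$q=\Big\lfloor\frac n{4c}\Big\rfloor\ge4,\qquad\nu=\Big\lfloor\frac{\log q}2\Big\rfloor,\qquad Q=2^\nu(\nu+1)\le q,\qquad T=\Big\lfloor\frac{L-1}3\Big\rfloor.$$
Let $\rho=1$ in part 1, and also in part 2 when $r\le2$. Otherwise let $\rho=\min\{r-2,q\}$. Every step below has at most $2q+2\le n/c$ gates.

**The shattered set.** For each *address* $1\le a\le Tq\rho$, each $1\le u\le T$ and each $1\le v\le\nu$, take the point
$$x_{a,u,v}=a+v2^\nu Q^{-u}.$$
These $T^2q\rho\nu$ points are distinct. Given labels $y_{a,u,v}\in\{0,1\}$, define
$$w_{a,u}=\sum_{v=1}^\nu y_{a,u,v}2^{v-1}<2^\nu,\qquad\alpha_a=\sum_{u=1}^Tw_{a,u}Q^{-u},\qquad z_{a,u,v}=\alpha_a+v2^\nu Q^{-u}.$$
In base $Q$, the $u$-th digit of $z_{a,u,v}$ is $w_{a,u}+v2^\nu\le Q-1$. All its other digits are smaller than $2^\nu$. In particular, $z_{a,u,v}\in[0,1)$.

**Lookup.** Divide the addresses into $T$ consecutive groups of size $q\rho$. Stage $t$ will map $z$ to $z+\alpha_a-a$ if $a=\lfloor z\rfloor$ lies in group $t$, and will leave $z$ unchanged otherwise. Since $0$ is not an address, the $T$ stages together send $x_{a,u,v}$ to $z_{a,u,v}$.

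If $\rho=1$, a stage is the identity plus a piecewise constant function with at most $q+1$ jumps. It is a single step with no $\sigma$ gates.

If $\rho>1$, write the addresses of group $t$ as $a_i+j$, where $a_i=1+(t-1)q\rho+i\rho$, $0\le i<q$ and $0\le j<\rho$. Put
$$\beta_{i,j}=\alpha_{a_i+j}-(a_i+j),\qquad\beta_{i,-1}=0,\qquad\delta_{i,j}=\beta_{i,j}-\beta_{i,j-1}.$$
The stage has two steps. The first maps $z$ to $(z,o,\delta_0,\dots,\delta_{\rho-1})\in\mathbb R^{\rho+2}$. If $a_i\le z<a_i+\rho$, it sets $o=a_i$ and $\delta_j=\delta_{i,j}$. If $z$ lies in none of these intervals, it sets $o$ and all $\delta_j$ to zero. This takes $q+2$ gates.

Choose $\epsilon>0$ so that every value of $z$ that occurs has fractional part at most $1-2\epsilon$. Choose $K$ with $K\epsilon>\max_{i,j}|\delta_{i,j}|$. The second step outputs
$$z+\sum_{j=0}^{\rho-1}\Big[\sigma\big(K(z-o-j+\epsilon)+\delta_j\big)-\sigma\big(K(z-o-j+\epsilon)\big)\Big],$$
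using $2\rho+1$ gates. Since $|z-o-j+\epsilon|\ge\epsilon$, the two arguments in each bracket are nonzero and have the same sign. The bracket therefore equals $\delta_j\mathbf 1[z-o\ge j]$. Inside the group, the sum telescopes to $\beta_{i,\lfloor z\rfloor-a_i}$. Outside the group it is zero. This is the required stage.

**Decoding.** Let $\Phi(z)=Qz+\varphi(z)$, where $\varphi=0$ outside $[0,1)$. Write each $\gamma\in\{0,\dots,Q-1\}$ as $\gamma=w+v2^\nu$, with $0\le w<2^\nu$ and $0\le v\le\nu$. On $[\gamma/Q,(\gamma+1)/Q)$, set
$$\varphi=\begin{cases}-\gamma,&v=0,\\-\gamma+q+1,&v\ge1\text{ and the coefficient of }2^{v-1}\text{ in }w\text{ is }1,\\-\gamma-1,&v\ge1\text{ and that coefficient is }0.\end{cases}$$
Then $\Phi$ is a step with $Q+2$ gates, none of type $\sigma$.

Starting from $z_{a,u,v}$, each of the first $u-1$ applications of $\Phi$ removes the leading digit. The $u$-th application gives a value at least $q+1$ if $y_{a,u,v}=1$, and a negative value otherwise. Later applications multiply this value by $Q$. After $T$ applications, the value is positive exactly when $y_{a,u,v}=1$.

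**Counting.** We used at most $3T\le L-1$ steps, and we append identity steps to reach $L-1$. If $\rho=1$, every step has scalar output, so all weight matrices have rank at most one. If $\rho>1$, every even-numbered step has scalar output, and every step has output dimension at most $\rho+2\le r$. The network then lies in $\mathcal F_2(n,r,L)$.

Finally, $T=\Omega(L)$, $q=\Omega(n)$ and $\nu=\Omega(\log n)$. In part 2 we also have $\rho=\Omega(r)$, since $r\le n$. The number $T^2q\rho\nu$ of shattered points has the stated order. $\square$

### A.7 PROOF OF THEOREM 7

**Upper bound.** Write $M=AB$, where $A$ has $r$ columns, and unfold the network into $T$ hidden layers. There are $W=n(2r+k+2)+1$ parameters. The input to each hidden layer has the form $[A\ \ V]z+b$ with $z\in\mathbb R^{r+k}$. So Remark 1 and Lemmas 3 and 4 hold with $r_l=r+k$, and Lemma 5 holds unchanged. The proof of Theorem 1 uses only these facts, and never requires different layers to have different parameters. It gives the bound $\mathcal O(W(r+k)T\log n)$.

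**Lower bound.** Use $q,\nu,Q$ from Appendix A.6, with addresses $1\le a\le q$ and digit positions $1\le u\le T-1$. Modify $\Phi$ by setting $\varphi=\alpha_a-Qa$ on $[a,a+1)$ for each address $a$. The new step has at most $Q+q+2\le2q+2$ gates.

One application sends $a+v2^\nu Q^{-u-1}$ to $z_{a,u,v}$. The next $T-1$ applications decode the label as before, because values outside $[0,q+1)$ are only multiplied by $Q$.

By Lemma 6, on the finite set of all values that occur,
$$\Phi(z)=\sum_{i=1}^n\xi_i\,\psi(\zeta_iz+b_i)$$
for some $\xi,\zeta,b\in\mathbb R^n$. The constant term is supplied by one extra unit with $\zeta_i=0$ and $\psi(b_i)\ne0$, which fits because $c(2q+2)+1\le n$.

Take $M=\zeta\xi^\top$, let the first column of $V$ be $\zeta$, and use $\xi^\top h_T$ as the output. Feed $a+v2^\nu Q^{-u-1}$ into the first coordinate at time $1$, with all other inputs zero. Then $\xi^\top h_t$ is the $t$-th iterate of $\Phi$ at this value. These $q\nu(T-1)=\Omega(nT\log n)$ input sequences are therefore shattered by rank-one networks. $\square$
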